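# LOWER BOUNDS FOR LONG-STEP INTERIOR POINT METHODS BASED ON KERNEL FUNCTIONS OF SMALL BARRIER DEGREE

Claude

*Autonomous unpublished manuscript*

Amini and Peyghami obtained the iteration bound $\mathcal O(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon))$ for a large-update interior point method whose kernel function has barrier degree $q\ge1$. We determine how far $q$ can be lowered when the step is found by a line search limited to a fixed fraction, say $0.99$, of the distance to the boundary. The bound stays valid for $1/\log n\le q\le1$. For $q\le 1$, a fixed update parameter and proximity threshold $1$, the worst-case number of steps per barrier update is polynomial in $n$ if and only if $q=\Omega(\log\log n/\log n)$. It equals $(\log n)^{(1+o(1))/q}$ when $1/\log n\le q=o(\log\log n/\log n)$, and it is $2^{\Omega(n)}$ when $q\le1/n$. For $q=0$, which gives Darvay's direction, the exponential bound also holds for exact line search. The examples have polynomial encoding length and start on the central path.

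## 1. INTRODUCTION

We study the pair of linear programs

$$(P)\quad\min\{c^Tx:Ax=b,\ x\ge0\},\qquad(D)\quad\max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank, and the all-one vector $e$ gives a feasible pair $x=s=e$. A large-update method repeatedly multiplies a barrier parameter $\mu$ by a constant $1-\theta$. After each update it takes damped steps until a proximity function falls below a threshold $\tau$. A univariate kernel function determines both the proximity function and the search direction.

Peng, Roos and Terlaky [13] showed that a suitable kernel gives accuracy $\varepsilon$ in $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ iterations. Bai, El Ghami and Roos [4] developed a general scheme of analysis. Extending one of their examples, Amini and Peyghami [3] introduced

$$\psi_q(t)=\frac{t^2-1}2-\int_1^t\exp(r^{-q}-1)\,dr\tag{1}$$

and obtained, for barrier degree $q\ge1$, the bound

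$$\mathcal O\big(q\sqrt n\,(\log n)^{1+1/q}\log(n/\varepsilon)\big).\tag{2}$$

Their argument uses three properties: $\psi''$ is monotone, $\psi''\ge1$, and $\psi$ is exponentially convex, meaning that $\psi'(t)+t\psi''(t)\ge0$. The first two hold for all $q\ge0$, and $\psi_q$ is a barrier for every $q>0$. The third fails for small $q$, for example at $t=1/4$ when $q\le1/10$. One may therefore ask how far $q$ can be lowered, whether the factor $(\log n)^{1/q}$ belongs to the method or only to its analysis, and whether exponential convexity can be dropped.

We answer these questions for methods that take long steps. Fix $\theta$, let $\tau=1$, and minimise the proximity function over a fixed fraction in $[1/4,1)$ of the distance to the boundary. Let $K(n,q)$ be the worst-case number of steps per update on problems with at most $n$ variables. We prove that (2) remains valid for $1/\log n\le q\le1$, and that for $q=q_n\in[0,1]$:

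- $K(n,q)$ is polynomially bounded if and only if $q=\Omega(\log\log n/\log n)$;
- $K(n,q)=(\log n)^{(1+o(1))/q}$ if $1/\log n\le q=o(\log\log n/\log n)$;
- $K(n,q)\ge2^{\Omega(n)}$ if $q\le1/n$.

The lower bounds allow $\tau$ up to a small multiple of $n$ and hold for a broad class of step rules, defined in Section 2. At $q=0$ the direction is, up to a factor of two, that of Darvay [6], and no restriction on the approach to the boundary is needed. We also construct a single barrier kernel with the first two properties above for which exact line search takes at least $2^{n/\log n}$ steps for infinitely many $n$.

The closest earlier lower bounds are as follows. Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods with the classical direction. Deza, Nematollahi and Terlaky [7] added redundant constraints to the cube of Klee and Minty [9] to force nearly $\sqrt n$ iterations. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential bound for path-following methods, later extended in [2, 8], but their data have exponential encoding length. Megiddo and Shub [11] found affine scaling trajectories that pass near all vertices of a Klee–Minty cube when started near the boundary. Our examples have polynomial encoding length and start on the central path, and all the counted steps follow one constant-factor update. We know of no published superpolynomial bound of this kind for a kernel-based method.

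Repeated folding is a familiar source of exponentially many corners [5, 9, 12], and an iterated absolute value also appears in the proof of Kaul and Végh [8]. We use the standard change of variables between complementarity problems and absolute value equations [10]. The difficulty here is that the search direction increases small products $x_js_j$, which rounds off the corners. We show that the second-order error of long steps drives these products down again at every scale.

Section 2 describes the algorithm, and Section 3 constructs the linear programs. Section 4 estimates the iterates. Section 5 proves the complexity bounds, and Section 6 discusses their scope.

## 2. PRELIMINARY

Products, quotients and functions of vectors are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We consider kernels

$$\psi(t)=\frac{t^2-1}2-\int_1^th(r)\,dr,\tag{3}$$

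where $h$ is positive, nonincreasing and continuously differentiable on $(0,\infty)$, with $h(1)=1$. Put $g(t)=-\psi'(t)=h(t)-t$. Then $\psi''\ge1$, so $(t-1)^2/2\le\psi(t)\le g(t)^2/2$. Also $g(t)\ge-t$ for all $t$, $g(t)\ge1-t$ for $t\le1$, and $g(t)\le1-t$ for $t\ge1$.

Let $v=\sqrt{xs/\mu}$ and $\Psi=\sum_j\psi(v_j)$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu\,v\,g(v).\tag{4}$$

**Algorithm 1** (the generic method of [3]). The parameters are $0<\theta<1$, $\tau>0$ and $0<\varepsilon\le1$. Start from $x=s=e$ and $\mu=1$. While $n\mu\ge\varepsilon$, perform the following *outer iteration*.

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi\ge\tau$, perform an *inner iteration*: solve (4), choose a step size $\alpha$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

Let $\alpha_{\max}$ be the supremum of the step sizes that keep $x$ and $s$ positive, and let $\phi(\alpha)$ be the value of $\Psi$ after a step of size $\alpha$. Along a step, each $v_j$ is concave, and $\|v\|^2$ is affine because $\Delta x^T\Delta s=0$. Hence $\phi$ is convex by (3). Let $\alpha^*$ be its smallest minimiser on $[0,\alpha_{\max}]$, where the value at the right endpoint is defined as a limit.

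We call a step

$$\textit{long}\ \text{ if }\ \tfrac14\min\{1,\alpha^*\}\le\alpha<\alpha_{\max},\qquad\omega\textit{-safe}\ \text{ if }\ \alpha\le(1-\omega)\alpha_{\max}.$$

For $0<\omega\le3/4$, the *safeguarded line search* $\alpha=\min\{\alpha^*,(1-\omega)\alpha_{\max}\}$ has both properties. So does the rule $\alpha=\min\{1,(1-\omega)\alpha_{\max}\}$.

*Exact line search* takes $\alpha=\alpha^*$. For a kernel that is finite at zero, we must allow for the case $\alpha^*=\alpha_{\max}$. By (4), the factors by which $x_j$ and $s_j$ change have sum $2+\alpha g(v_j)/v_j\ge2-\alpha$. If $\alpha_{\max}<2$, the two variables cannot vanish together, so $\phi'(\alpha)\to+\infty$ as $\alpha\to\alpha_{\max}$. Thus the exceptional case requires $\alpha_{\max}\ge2$, and we then take $\alpha=1$. With this convention, exact line search always takes long steps.

## 3. A FAMILY OF LINEAR PROGRAMS

Fix $\theta\in(0,1)$ and $\gamma\in(0,1/8]$. Unless stated otherwise, constants, including those in $\mathcal O(\cdot)$, depend only on $\theta$ and $\gamma$. For a perfect square $N$ and an integer $k\ge1$, put

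$$V=(1-\theta)^{-1/2},\quad\eta=\frac{\min\{1,V-1\}}{100},\quad R_j=\eta\sqrt N\,(\tfrac12-\gamma)^{j-1},\quad\ell_j=\frac{\gamma R_j}4 .$$

Choose positive rationals $\xi_1,\dots,\xi_k$ successively so that the numbers $p_j^0=V(\xi_j-\xi_j^{-1})$ and $m_j^0=V(\xi_j+\xi_j^{-1})$ satisfy

$$R_1\le p_1^0\le2R_1,\qquad B_j:=m_j^0-p_{j+1}^0\in[\tfrac12R_j-\ell_j,\ \tfrac12R_j+\ell_j]\quad(1\le j<k).\tag{5}$$

This is possible because $\xi-\xi^{-1}$ maps $(0,\infty)$ continuously onto $\mathbb R$. We have $(m_j^0)^2=(p_j^0)^2+4V^2$ and $|p_{j+1}^0|\le\max\{m_j^0,R_1\}$. Hence $m_j^0=\mathcal O(\sqrt{N+k})$, and $\mathcal O(k+\log N)$ bits suffice for each $\xi_j$. Append $N$ ones to obtain $\xi\in\mathbb R^{k+N}$.

Let $e_j$ be the unit vectors of $\mathbb R^{k+N}$ and let $f=N^{-1/2}\sum_{j>k}e_j$. Let $U$ be the rational orthogonal matrix that acts by

$$f\mapsto e_1\mapsto e_2\mapsto\dots\mapsto e_k\mapsto f$$

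and fixes the orthogonal complement of these vectors. The problem $\mathrm{LP}(N,k)$ has $2(N+k)$ variables and is given by

$$M=[\,U+I,\ \ U-I\,],\quad Z=\operatorname{diag}(\xi^{-1},\xi),\quad A=MZ,\quad b=Ae,\quad c=e.$$

Since $MM^T=4I$, the matrix $A$ has full row rank. The all-one starting point is feasible with $y=0$, and the encoding length is polynomial in $N+k$.

We study only the first outer iteration, in which $\mu=V^{-2}$. Denote the variables of Algorithm 1 by $\hat x,\hat s$. Until Section 5.3, $x$ and $s$ denote the two halves of the vector $VZ\hat x$. Put

$$p=s-x,\qquad m=s+x,\qquad v=\sqrt{xs},\qquad g_j=g(v_j),$$

so that $m^2=p^2+4v^2$. Initially $v=Ve$.

**LEMMA 3.1.** *The last $N$ pairs $(x_j,s_j)$ always have a common value, which we give the index $0$. The iterates satisfy*

$$s_j\Delta x_j+x_j\Delta s_j=v_jg_j\quad(0\le j\le k),\qquad\Psi=2N\psi(v_0)+2\sum_{j=1}^k\psi(v_j),\tag{6}$$

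*and along all steps*

$$p_1=p_1^0+\sqrt N(m_0-2V),\qquad p_{j+1}=m_j-B_j\quad(1\le j<k),\qquad\sqrt N\,p_0=m_k-m_k^0.\tag{7}$$

PROOF: Put $X=VZ\hat x$ and $S=VZ^{-1}\hat s$. System (4) becomes

$$\Delta X\in\ker M,\qquad\Delta S\in\operatorname{range}M^T,\qquad S\Delta X+X\Delta S=\sqrt{XS}\,g(\sqrt{XS}).$$

Let $\Pi$ exchange the two halves of a vector. Since $M\Pi M^T=0$, it exchanges $\ker M$ and $\operatorname{range}M^T$. If $S=\Pi X$, then $(\Pi\Delta S,\Pi\Delta X)$ solves the same system, so $\Delta S=\Pi\Delta X$ by uniqueness. As $S=\Pi X$ holds initially, it holds throughout.

Permutations of the last $N$ coordinates commute with $U$, so uniqueness also keeps the last $N$ pairs equal. This gives (6). Finally, $M\Delta X=0$ says that $\Delta p=U\Delta m$, which gives (7). □

When $v_j$ is small, (7) makes $p_{j+1}$ close to the fold $|p_j|-B_j$. The definitions give $R_i=2R_{i+1}+8\ell_i$, and hence

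$$[B_i-R_{i+1},\ B_i+R_{i+1}]\subseteq[3\ell_i,\ R_i-3\ell_i].\tag{8}$$

The next lemma needs no assumption on $v$.

**LEMMA 3.2.** *Let $1\le i<j\le k$. If $m_i\ge R_i-2\ell_i$, then $p_j\ge R_j+\ell_i$. If $m_i\le2\ell_i$, then $m_j\ge R_j+\ell_i$. In particular, at most one of $m_1,\dots,m_k$ is less than $\ell_k$.*

PROOF: By (7) and (8), the two hypotheses give $p_{i+1}\ge R_{i+1}+\ell_i$ and $p_{i+1}\le-R_{i+1}-\ell_i$, respectively. Also $m_l\ge R_l+\ell_i$ implies $p_{l+1}\ge R_{l+1}+\ell_i$. Now use $m_l\ge|p_l|$ and induction. □

## 4. BEHAVIOUR OF THE ITERATES

In this section and in Section 5.1, Algorithm 1 takes long steps on $\mathrm{LP}(N,k)$. We assume that, for some $G\ge1$,

$$kG^2\le c_0N,\qquad\tau\le c_0N,\tag{9}$$

and that one of the following holds.

**(A)** $h\le G$ on $(0,\infty)$.

**(B)** The steps are $\omega$-safe for some $\omega\in(0,1)$, and $h(t)+t|h'(t)|\le G$ for all $t\ge\sigma/2$, where
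$$\sigma=(\tfrac12-\gamma)^k(\omega/N)^{40}.$$

Here $c_0>0$ is a sufficiently small constant. It is chosen last, and no other constant in Sections 4 and 5.1 depends on it. In particular, $N\ge1/c_0$ is as large as we need.

Join consecutive iterates by segments and let a step of size $\alpha$ take *time* $\alpha$. The velocity on a segment is then the search direction. An iterate is *early* if the path has not yet reached $p_1=-R_1$. Put

$$\lambda=40R_1,\qquad\Lambda=3V\sqrt N .$$

The ratio $\lambda/\Lambda$ is a constant less than $1$.

### 4.1. Estimates for the search direction

We begin with a single pair, whose index we omit.

**LEMMA 4.1.** *At an iterate,*

$$\Delta m=\frac{p\Delta p+2vg}m,\qquad(\Delta m)^2\le(\Delta p)^2+g^2,\qquad\min\Big\{\frac{\Delta x}x,\frac{\Delta s}s\Big\}\ge-1-\frac{|\Delta p|}m.\tag{10}$$

*If $g\le G$ at the start of a step and $[T,T+a]$ lies within that step, then*

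$$v(T+a)^2\le(v(T)+aG)^2-\Big(\frac{a\Delta p}{m(T)}\Big)^2v(T)^2.\tag{11}$$

*In particular, $v$ grows at rate at most $G$ during that step.*

PROOF: Equation (6) gives

$$\Delta x=(vg-x\Delta p)/m,\qquad\Delta s=(vg+s\Delta p)/m.$$

The three claims in (10) follow by addition, by the Cauchy–Schwarz inequality, and from $vg\ge-xs$.

The same formulas hold at time $T$ with $g$ replaced by $2\dot v(T)$, which is at most $G$ by concavity. With $u=a\Delta p/m(T)$ they yield

$$v(T)\frac{x(T+a)}{x(T)}\le(1-u)v(T)+aG,\qquad v(T)\frac{s(T+a)}{s(T)}\le(1+u)v(T)+aG.$$

The left sides are positive, and multiplying gives (11). □

The $N$ equal pairs move $p_1$ at a speed of order $\sqrt N$.

**LEMMA 4.2.** *Suppose that $h(v_j)\le G$ for $1\le j\le k$ at an early iterate and at all previous iterates. Then its time is less than $1/20$, it has $\Psi\ge\tau$, and*

$$|p_0|\le3\eta,\qquad2V-3\eta\le m_0\le2V,\qquad v_0\ge1+97\eta,\qquad|\Delta p_0|,|\Delta m_0|\le3V,$$

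$$\Delta p_1\le-2\lambda,\qquad v_j,|g_j|\le2VG,\qquad|\Delta p_j|,|\Delta m_j|\le\Lambda\quad(1\le j\le k).$$

PROOF: We use induction over the iterates. The previous steps have $\Delta p_1\le-2\lambda$. So $-R_1<p_1\le p_1^0\le2R_1$, and the time is at most $3R_1/(2\lambda)<1/20$. Lemma 4.1 gives $v_j\le V+G\le2VG$, and hence $|g_j|\le2VG$.

Since $|p_{j+1}|\le\max\{m_j,R_1\}$, we obtain from (9)

$$m_k^2\le4R_1^2+16kV^2G^2\le9R_1^2.$$

The same bound holds for $m_k^0$, so (7) gives the bounds on $p_0$ and $m_0$. Then $v_0\ge(m_0-|p_0|)/2\ge V-3\eta\ge1+97\eta$, and $\Psi\ge N(v_0-1)^2\ge\tau$.

By (7) and (10),

$$\Delta p_1=\frac{p_0}{m_0}\Delta m_k+E,\qquad E=\sqrt N\,\frac{2v_0g_0}{m_0}.\tag{12}$$

Here $|p_0|/m_0\le1/50$ and $-V\sqrt N\le E\le-95R_1$. Since $\Delta p_{j+1}=\Delta m_j$, (9) and (10) give

$$|\Delta m_j|\le|\Delta p_1|+2VG\sqrt k\le|\Delta p_1|+|E|\qquad(1\le j\le k).$$

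Substituting in (12), we get $|\Delta p_1-E|\le|E|/20$. The remaining bounds follow, using $\sqrt N\Delta m_0=\Delta p_1$ and $\sqrt N\Delta p_0=\Delta m_k$. □

### 4.2. Distance from the boundary

In case (A) the hypothesis of Lemma 4.2 is automatic. The following lemma supplies it in case (B). This is the only place where the safeguard is used.

**LEMMA 4.3.** *In case (B), every early iterate satisfies $v_j\ge\sigma$ for $1\le j\le k$.*

PROOF: Suppose that the first violation occurs for the index $j$, after a step starting at time $T_1$. Lemma 4.2 applies to all iterates up to $T_1$. We omit the index $j$ and put $Q=N/\omega$ and $\ell=Q^{40}\sigma$. As $N$ is large, $\ell\le\min\{1,\ell_k\}$ and $16\Lambda\le N$.

*Reduction to one pair.* Let $w_i=2v_ig_i/m_i$. Compose (12) and the relations $\Delta m_i=(p_i/m_i)\Delta p_i+w_i$ around the cycle, omitting the index $j$. This gives

$$\Delta p=\kappa\Delta m+D,\qquad|\kappa|\le|p_0|/m_0\le\tfrac12,\qquad|D|\le2\Lambda.$$

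The number $D$ is a sum of $k$ terms. Each is $\sqrt Nw_0$, or some $w_i$ with $i\ne0,j$, multiplied by at most $k$ factors $p_l/m_l$ with $l\ne j$. Together with (6) this yields

$$\Delta x=\frac{(1-\kappa)vg-xD}{\tilde m},\qquad\Delta s=\frac{(1+\kappa)vg+sD}{\tilde m},\tag{13}$$

where $\tilde m=(1-\kappa)s+(1+\kappa)x\in[m/2,3m/2]$.

*One step.* Let $Y\le Y'$ be the factors by which $x$ and $s$ change in a step, and let $v_+$ be the new value of $v$. Safety gives $Y\ge\omega$, so $v_+\ge\omega v$. Suppose that $v\le1/2$, so that $g\ge1/2$. From $Y+Y'=2+\alpha g/v$ we get

$$v_+^2\ge\omega\alpha v/4.\tag{14}$$

If $Y\le1$, then $YY'=1-(1-Y)^2+Y\alpha g/v$, and $(1-Y)^2\le1-Y\le2\alpha|D|/m$ by (13). If $Y>1$, then $YY'\ge1+\alpha g/v$. In both cases

$$v_+^2\ge v^2+\alpha v\Big(\frac\omega2-\frac{2|D|v}m\Big).\tag{15}$$

Call an iterate *tight* if $m\le Qv$. By (15), a step from a non-tight iterate with $\sigma\le v\le1/2$ increases $v^2$ by at least $\omega\sigma\alpha/4$.

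At time $T_1$ we have $v\le\sigma/\omega\le1/2$, and the next step decreases $v$. So this iterate is tight and has $m\le Q^2\sigma$. By (15) and $m\ge2v$, it also has $|D|>\omega/2$. We assume that $D>\omega/2$ there. In the other case, exchange the roles of $x$ and $s$ below.

*The sign of $D$ before $T_1$.* Let $T_0=Q^{22}\sigma$ and $W=[T_1-T_0,T_1]$. Over the nonnegative times in $W$, each $p_i$ and $m_i$ varies by at most $\Lambda T_0\le Q^{-17}\ell$. Thus $m<\ell$ there. Since $m(0)\ge2V$, it follows that $W\subset(0,\infty)$. On $W$ we have $v\le1/2$. We also have $m_i\ge\ell$ for $i\ne j$, by Lemmas 3.2 and 4.2.

For $i\ne j$, the ratio $p_i/m_i$ therefore varies over $W$ by at most $2Q^{-17}$, and $2v_i/m_i=\sqrt{1-(p_i/m_i)^2}$ varies by at most $Q^{-8}$. If $2v_i/m_i\le Q^{-4}$ at $T_1$, then $w_i=\mathcal O(GQ^{-4})$ at all iterates in $W$. Otherwise $v_i$ varies by a factor $1+\mathcal O(Q^{-4})$. Since $t|g'(t)|\le t+G$ for $t\ge\sigma$, the variation of $w_i$ is again $\mathcal O(GQ^{-4})$.

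Consequently $D$ varies over the iterates in $W$ by $\mathcal O(k^2\sqrt NGQ^{-4})=\mathcal O(\omega/N)$, so it is positive at all of them. By (13), these iterates have $\Delta s>0$, and hence $s\le s(T_1)\le Q^2\sigma$.

*The contradiction.* A tight iterate in $W$ has $m^2\le Q^2xs\le Q^4m\sigma$, so $m\le Q^4\sigma$ and $v^2\le Q^8\sigma^2/4$. By the growth of $v^2$ in non-tight steps, every iterate in $W$ is tight or is followed by a tight one in $W$ within time $Q^8\sigma/\omega$. Therefore every iterate in $W$ has

$$m\le Q^4\sigma+\Lambda Q^8\sigma/\omega\le Q^9\sigma.$$

By (13), it also has $\Delta s\ge\sigma/(6m)\ge Q^{-9}/6$. As $s\le Q^2\sigma$, the first iterate in $W$ precedes $T_1$ by at most $6Q^{11}\sigma\le T_0/2$.

The step leading to that iterate thus has $\alpha\ge T_0/2$, and it starts with $\sigma\le v\le Q^9\sigma/\omega\le1/2$. By (14) it ends with $v^2\ge\omega Q^{22}\sigma^2/8>Q^{18}\sigma^2$. This contradicts $m\le Q^9\sigma$. □

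Lemma 4.2 now applies to every early iterate. In particular, the inner loop cannot stop at one.

## 5. DECREASE OF THE SMALL PRODUCTS AND THE COMPLEXITY OF THE ALGORITHM

### 5.1. Counting the early iterates

We seek a lower bound on the number of early iterates, so we may assume that it is finite. The path then reaches $p_1=-R_1$ for the first time at some $T_*<1/20$. Put

$$\chi=c_1/\sqrt k,\qquad\lambda_i=(2-i/k)\lambda,$$

where the constant $c_1\le1/100$ is fixed in the proof of Lemma 5.2.

A *sweep of level $i$*, for $1\le i\le k$, is an interval in $[0,T_*]$ on which

- $p_i$ moves monotonically from one of $\pm R_i$ to the other, at speed at least $\lambda_i$;
- $m_j\ge\ell_j$ and $v_j\le\chi\ell_j$ for $1\le j<i$.

It lasts at most $2R_i/\lambda$. It is *sharp* if $v_j\le\chi\ell_i$ throughout, for all $i\le j\le k$.

**LEMMA 5.1.** *A sharp sweep of level $i$ has an iterate in its interior. If $i<k$, it contains two disjoint sweeps of level $i+1$.*

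PROOF: We have $m_i\ge R_i$ at both ends, while $m_i=2v_i<R_i$ where $p_i=0$. So $m_i$ is not affine on the sweep, which proves the first claim.

Let $J$ be either of the two subintervals on which $|p_i|\ge\ell_i$. On $J$,

$$0\le m_i-|p_i|=\frac{4v_i^2}{m_i+|p_i|}\le2\chi^2\ell_i.\tag{16}$$

Let $J_0$ be the initial part of $J$ during which $p_i$ travels the distance $\ell_i$. Consider a step that overlaps $J\setminus J_0$ for a positive time. We claim that, on the overlap, the velocity of $m_i$ equals that of $|p_i|$ up to a relative error of $3\chi^2$.

If the step starts in $J$, the claim follows from (10). Indeed, $|p_i|/m_i\ge1-2\chi^2$ by (16), and $|2v_ig_i/m_i|\le4\chi VG\le\chi^2\lambda$ by (9). If the step starts before $J$, it contains $J_0$. Both functions are affine on $J_0$, and by (16) their increments there differ by at most $2\chi^2\ell_i$. This proves the claim.

Thus $m_i$ is monotone on $J\setminus J_0$, with speed at least $(1-3\chi^2)\lambda_i\ge\lambda_{i+1}$. By (16) it passes through all of $[3\ell_i,R_i-3\ell_i]$. By (7) and (8), $J$ contains a sweep of level $i+1$. □

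The next lemma is where long steps are needed.

**LEMMA 5.2.** *There is a constant $\beta\in(0,1)$ such that every sharp sweep of level $i$ contains an interval $[T,T+a]$ with*

$$v_j(T+a)\le(1-\beta)v_j(T)+2aG\qquad(i\le j\le k).$$

PROOF: Let $J$ be the initial part of the sweep on which $|p_i|\ge R_i-2\ell_i$. It lasts at least $2\ell_i/\Lambda$. By Lemma 3.2 and the definition of a sharp sweep,

$$m_j\ge\ell_i,\qquad v_j\le\chi m_j\qquad\text{on }J\quad(1\le j\le k).$$

We first show that every iterate in $J$ has $\alpha^*\ge\bar a:=c_2\ell_i/\Lambda$, for a small constant $c_2\le1/4$. Note that $\ell_i\le\Lambda$. Consider trial steps $0\le\alpha\le\bar a$ from such an iterate, with primes denoting derivatives in $\alpha$.

By Lemma 4.2, $x_0$ and $s_0$ lie in $[1,2V]$ and have velocities of size at most $3V$. Also $v_0\ge1+97\eta$ and $v_0'(0)=g_0/2\le-48\eta$. We can therefore fix $c_2$, depending only on $\theta$, so that this pair stays positive, $v_0(\alpha)\ge1+\eta$ and $v_0'(\alpha)\le-\eta$. The term $2N\psi(v_0)$ then contributes at most $-2\eta^2N$ to $\phi'(\alpha)$.

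For $j\ge1$, (10) shows that $x_j$ and $s_j$ keep at least half of their values. Hence $v_j/2\le v_j(\alpha)\le v_j+\alpha G$, and $|g(v_j(\alpha))|=\mathcal O(G)$ in both cases (A) and (B). By concavity and (10),

$$G\ge v_j'(\alpha)=\frac{v_j(\alpha)}2\Big(\frac{\Delta x_j}{x_j(\alpha)}+\frac{\Delta s_j}{s_j(\alpha)}\Big)\ge-2(v_j+\alpha G)\Big(1+\frac\Lambda{m_j}\Big).$$

So $|v_j'(\alpha)|=\mathcal O(G+\chi\Lambda)$. These $k$ pairs contribute $\mathcal O(kG^2+G\sqrt{kN})=\mathcal O(\sqrt{c_0}\,N)$ to $\phi'(\alpha)$. Thus $\phi'<0$ on $[0,\bar a]$, as required.

A long step that starts in $J$ therefore lasts at least $a:=\bar a/4$. Either the first $a$ time units of $J$ lie within one step, or a step starts during them. In both cases $J$ contains an interval $[T,T+a]$ lying within one step.

On $J$ we have $p_l\ge\ell_i$ for $l>i$, by Lemma 3.2. Hence, for $j\ge i$,

$$|p_j|=|p_i|-\sum_{l=i}^{j-1}B_l+\sum_{l=i}^{j-1}(m_l-|p_l|).$$

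As in (16), $0\le m_l-|p_l|\le2\chi^2\ell_i$ for every $l\ge i$. Fix $c_1$ so that $c_1^2\le c_2\lambda/(16\Lambda)$. The last sum then lies in $[0,a\lambda/2]$. Since $p_i$ travels at least $a\lambda$ during $[T,T+a]$, we obtain $a|\Delta p_j|\ge a\lambda/2$. We also have $m_j\le R_i+2k\chi^2\ell_i\le2R_i$. Therefore

$$\frac{a|\Delta p_j|}{m_j(T)}\ge u:=\frac{c_2\gamma\lambda}{64\Lambda}.$$

The constant $u$ is at most $1/2$, so (11) gives $v_j(T+a)\le\sqrt{1-u^2}\,v_j(T)+2aG$. □

We now use a small proportion of the sweeps at each scale to prepare the rest for the next scale.

**LEMMA 5.3.** *Under the assumptions of Section 4, there are at least $c_0(2-2\gamma)^k$ early iterates after the starting point.*

PROOF: Choose a constant integer $r$ so large that $H=\lceil2r/\beta\rceil\le\gamma2^r$. Then $(1-\beta)^H\le3^{-r}/2$. Call a sweep of level $i$ *good* if, at its start,

$$v_j\le\tfrac12\chi3^{-r}\ell_i\qquad(i\le j\le k).$$

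By Lemma 4.2 and (9), the passage of $p_1$ from $R_1$ to $-R_1$ is a good sweep of level $1$.

Consider a good sweep of level $i$, of duration $t$. By (9),

$$2Gt\le\frac{16G}{\gamma\lambda}\,\ell_i\le\tfrac14\chi9^{-r}\ell_i.\tag{17}$$

Since $v_j$ grows at rate at most $G$, we have $v_j\le\chi3^{-r}\ell_i$ throughout, for $j\ge i$. As $\ell_{l+1}\ge\ell_l/3$, the sweep is sharp, and so is every sweep of level $i+1,\dots,i+r$ inside it.

If $i+r\le k$, Lemma 5.1 gives $2^r$ disjoint sharp sweeps of level $i+r$ inside it. Apply Lemma 5.2 to the first $H$ of them, and use the growth rate $G$ at all other times. By (17), at the start of each remaining sweep,

$$v_j\le(1-\beta)^H\tfrac12\chi3^{-r}\ell_i+2Gt\le\tfrac12\chi9^{-r}\ell_i\le\tfrac12\chi3^{-r}\ell_{i+r}\qquad(j\ge i+r).$$

So at least $(1-\gamma)2^r\ge(2-2\gamma)^r$ of these sweeps are good.

Repeating this $\lfloor(k-1)/r\rfloor$ times produces at least $(2-2\gamma)^{k-r}$ disjoint good sweeps. Each has an iterate in its interior. Taking $c_0\le2^{-r}$ completes the proof. □

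### 5.2. Lower bounds on the iteration complexity

In the next three proofs, $N$ is the largest perfect square not exceeding $n/3$, and $k\le n/6$. Thus $\mathrm{LP}(N,k)$ has at most $n$ variables. We read $2^{-1/q}$ as $0$ when $q=0$.

**THEOREM 5.4.** *For each $\theta\in(0,1)$ there is $c_3>0$ such that, for all large $n$, some linear program with at most $n$ variables and encoding length polynomial in $n$ has the following property. If $0\le q\le1/n$ and $0<\tau\le c_3n$, every run of Algorithm 1 with kernel $\psi_q$ and long, $2^{-1/q}$-safe steps takes at least $2^{c_3n}$ inner iterations after the first update. For $q=0$ this includes exact line search.*

PROOF: Take $\gamma=1/8$. For $q=0$, condition (A) holds for every $G\ge1$. For $0<q\le1/n$, $k\le n$ and $\omega=2^{-1/q}$,

$$(\sigma/2)^{-q}\le2\cdot3\cdot2^{40}\,n^{40/n}=\mathcal O(1).$$

The kernel $\psi_q$ satisfies

$$h(t)+t|h'(t)|=(1+qt^{-q})\exp(t^{-q}-1),\tag{18}$$

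so (B) holds with an absolute constant $G$. Apply Lemma 5.3 with $k=\lfloor c_0N/G^2\rfloor$. □

**THEOREM 5.5.** *For $\theta,\zeta\in(0,1)$ there is $c_4>0$ such that the following holds for all large $n$ and*

$$n^{-1/2}\le q\le c_4\frac{\log\log n}{\log n}.$$

*There is a linear program with at most $n$ variables and encoding length polynomial in $n$ on which every run of Algorithm 1 with kernel $\psi_{q'}$, $0\le q'\le q$, threshold $0<\tau\le c_4n$ and long, $2^{-1/q}$-safe steps takes at least*

$$(\log n)^{(1-\zeta)/q}$$

*inner iterations after the first update.*

PROOF: Choose $\gamma$ so that $\log(2-2\gamma)\ge(1-\zeta/4)\,|\log(\tfrac12-\gamma)|$, and put

$$k=\Big\lfloor\frac{(1-\zeta/4)\log\log n}{q\,|\log(\frac12-\gamma)|}\Big\rfloor,\qquad\omega=2^{-1/q}.$$

If $c_4\le\zeta/320$ and $n$ is large, then $k\le n^{3/5}$ and

$$(\sigma/2)^{-q'}\le(\sigma/2)^{-q}\le2^{41}(\log n)^{1-\zeta/4+40c_4}\le\tfrac1{10}\log n.$$

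By (18), condition (B) holds with $G=n^{1/10}\log n$. Since $kG^2=o(N)$, (9) holds when also $c_4\le c_0/4$. Lemma 5.3 gives at least $\frac12c_0(\log n)^{(1-\zeta/4)^2/q}$ steps, which exceeds the stated bound for large $n$. □

For exact line search, the barrier property is no substitute for exponential convexity, even when the kernel does not depend on $n$.

**THEOREM 5.6.** *For each $\theta\in(0,1)$ there is a kernel of the form (3), with $\psi''\ge1$, $\psi'''<0$ and $\psi(t)\to\infty$ as $t\to0$, that has the following property. For infinitely many $n$, Algorithm 1 with $\tau=1$ and exact line search takes at least $2^{n/\log n}$ inner iterations on some linear program with at most $n$ variables and encoding length polynomial in $n$.*

PROOF: Start with $h_0(t)=2/(1+t)$, $t_1=1/2$ and $n_0=1$. Given $h_{i-1}$ and $t_i$, put

$$h_i(t)=h_{i-1}(t)+4t_i^{-4}\max\{t_i-t,0\}^3.$$

This function is bounded. For a sufficiently large $n_i>n_{i-1}$, Lemma 5.3 therefore applies in case (A), with $\gamma=1/8$ and $k=\lceil2n_i/\log n_i\rceil$. It shows that the first $\lceil2^{n_i/\log n_i}\rceil$ steps of exact line search end at early iterates. These steps have size less than $1$, so each equals $\alpha^*$. Choose $t_{i+1}\in(0,t_i/2)$ below every coordinate of $v$ at these iterates.

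The limit $h=\lim h_i$ is a locally finite sum on $(0,\infty)$, with $h(1)=1$, $h'<0$ and $h''>0$. Each added term has integral $1$, so the associated kernel tends to infinity at zero.

This kernel agrees with the one defined by $h_i$ on $[t_{i+1},\infty)$. In each of the steps selected at stage $i$, the two kernels therefore give the same direction and the same function $\phi$ near $\alpha^*$. By convexity they give the same step. □

### 5.3. A matching upper bound

We follow the scheme of [3], replacing exponential convexity by a direct estimate of $\phi''$. Here $x,s,v$ again have the meaning of Section 2.

**THEOREM 5.7.** *Let $n\ge3$, $0<q\le1$, $1\le\tau\le n$ and $L=\max\{\log n,1/q\}$. On any problem with at most $n$ variables, Algorithm 1 with kernel $\psi_q$ and exact or safeguarded line search takes $\mathcal O(q\sqrt n\,L^{1+1/q})$ inner iterations per outer iteration, and $\mathcal O(q\sqrt n\,L^{1+1/q}\log(n/\varepsilon))$ in total. The constants depend only on $\theta$.*

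PROOF: As in [3, Lemma 4.2], the inequalities $\psi(Vt)\le\psi(t)+(V^2-1)t^2/2$ and $\|v\|\le\sqrt n+\sqrt{2\Psi}$ give $\Psi=\mathcal O(n)$ after each update.

At an inner iterate let $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $z=\|g(v)\|$. Then $\|d_x\|^2+\|d_s\|^2=z^2\ge2\Psi\ge2$ and $\phi'(0)=-z^2/2$. Put

$$u=2+\log(1+z),\qquad t=u^{-1/q},\qquad F(u)=(1+qu)u^{1/q}.$$

Since $h(v_j)\le1+z$, we have $v_j\ge(u-1)^{-1/q}\ge t(1+1/(qu))$.

Let $0\le\alpha\le1/(4zF(u))$. The numbers $v_j+\alpha d_{x,j}$ and $v_j+\alpha d_{s,j}$ are at least $t$ and lie in $[3v_j/4,5v_j/4]$. In particular $\alpha\le\alpha_{\max}/4$. Differentiating their geometric mean $v_j(\alpha)$ gives

$$v_j'(\alpha)^2\le d_{x,j}^2+d_{s,j}^2,\qquad v_j(\alpha)\,|v_j''(\alpha)|\le d_{x,j}^2+d_{s,j}^2.$$

Using $h(t)=\exp(u-1)\le6z$, we obtain

$$\phi''(\alpha)\le z^2\sup_{r\ge t}\Big(\psi''(r)+\frac{|\psi'(r)|}r\Big)\le z^2\big(2+F(u)h(t)\big)\le8z^3F(u).\tag{19}$$

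The step $1/(16zF(u))$ thus lowers $\Psi$ by at least $z/(64F(u))$. Both line searches do at least as well.

The function $F$ is increasing, and $\exp(u)/F(u)$ is increasing for $u\ge1+1/q$. If $u\le L+1$, then $z/F(u)\ge\sqrt\Psi/F(L+1)$. Otherwise

$$\frac z{F(u)}\ge\frac{\exp(u-2)}{2F(u)}\ge\frac{\exp(L-1)}{2F(L+1)}\ge\frac n{6F(L+1)}.$$

In both cases $\sqrt\Psi$ drops by $\Omega(1/F(L+1))$. Since $qL\ge1$, we have $F(L+1)\le9qL^{1+1/q}$. This proves the first bound, and there are $\mathcal O(\log(n/\varepsilon))$ outer iterations. □

**COROLLARY 5.8.** *Fix $\theta\in(0,1)$, $\omega\in(0,3/4]$ and $\tau=1$. Let $K(n,q)$ be the supremum of the number of inner iterations in one outer iteration, over problems with at most $n$ variables, for kernel $\psi_q$ and safeguarded line search. For a sequence $q_n\in[0,1]$,*

$$K(n,q_n)\le n^{\mathcal O(1)}\quad\Longleftrightarrow\quad q_n=\Omega(\log\log n/\log n).$$

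*If $1/\log n\le q_n=o(\log\log n/\log n)$, then $K(n,q_n)=(\log n)^{(1+o(1))/q_n}$.*

PROOF: Sufficiency follows from Theorem 5.7. If the condition fails, then $q_n=o(\log\log n/\log n)$ along a subsequence. Apply Theorem 5.5 there with $\zeta=1/2$ and $q=\max\{q_n,n^{-1/2}\}$. Eventually $2^{-1/q}\le\omega$, and the resulting bound is superpolynomial.

For the last claim, combine Theorem 5.7 with Theorem 5.5 for arbitrarily small $\zeta$, noting that $\sqrt n\log n=(\log n)^{o(1/q_n)}$. □

**REMARK 5.9.** Some restriction to long steps is necessary in the lower bounds. Let $0\le q\le1$ and $1\le\tau\le n$, and use the constant step $\alpha=c_5/n$ with $c_5$ small. While all $v_j\ge1/2$ and $\Psi=\mathcal O(n)$, we have $z^2=\mathcal O(n)$. We may therefore assume that $\alpha$, $\alpha z$ and $\alpha z^2$ are at most $1/8$. The identity

$$v_j(\alpha)^2=v_j^2+\alpha v_jg(v_j)+\alpha^2d_{x,j}d_{s,j}$$

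shows that coordinates in $[1/2,3/4]$ do not decrease and that larger ones stay above $1/2$. The first inequality of (19), with $t=3/8$, gives $\phi''=\mathcal O(z^2)$. Each step thus lowers $\Psi$ by at least $\alpha z^2/4\ge\alpha\Psi/2$, and $\mathcal O(n\log n)$ steps per update suffice.

## 6. CONCLUSION

With a safeguarded line search, the bound of Amini and Peyghami extends from $q\ge1$ down to $q=1/\log n$. Its factor $(\log n)^{1/q}$ correctly locates the loss of polynomial complexity at the order $q=\log\log n/\log n$, and its exponent is asymptotically exact between $1/\log n$ and that order. For $q\le1/n$ the line search can take exponentially many steps, although a short constant step in the same direction needs only polynomially many.

The results are asymptotic, and we have not tried to optimise the constants. They give no lower bound for a fixed $q>0$. For the kernels $\psi_q$ with $q>0$, the lower bounds require each step to leave at least the fraction $2^{-1/q}$ of the distance to the boundary. We do not know whether this requirement can be removed.
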